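# A Short Proof of the $o(1/t)$ Rate of Dual Decentralized BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual D-BFGS is a quasi-Newton method with which the nodes of a network maximize a sum of strongly concave functions. Eisen, Mokhtari, and Ribeiro introduced it and stated that its dual error is $o(1/t)$. This paper gives a short, self-contained proof. Evaluating the Lagrangian at one explicit point shows that the dual error is at most a first order Taylor remainder of the primal objective. The error is therefore of smaller order than the dual gradient, by the definition of differentiability, and the rate follows from the usual descent estimate. The argument uses no optimal multiplier, no strong duality, no bound on the iterates, and no convergent subsequence. It also covers larger stepsizes and diminishing ones.

## I. Introduction

In consensus optimization, each of $n$ nodes in a network holds a strongly concave function $f_i:\mathbb R^p\to\mathbb R$. Communicating only along edges, the nodes must find

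$$
\tilde x^*:=\operatorname*{argmax}_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x). \tag{1}
$$

The dual D-BFGS method of Eisen, Mokhtari, and Ribeiro [1], developed further in [2], solves (1) by scaling dual gradient steps with locally built curvature matrices. The main theorem of [1], its Theorem 1, says that the synchronous method has dual error $o(1/t)$ after $t$ iterations.

For the proof, [1] refers to a variation of [3, Proposition 1.3.3]. That proposition assumes a bounded set of minimizers, which the dual of (1) does not have. Lee and Wright [4] give two short proofs of the $o(1/t)$ rate for gradient descent without this assumption. Both control the distance from the iterates to a minimizer in a fixed norm. Variable metric analyses of this type impose summability conditions on the metrics [5], [6], and D-BFGS does not enforce such conditions. The classical argument can still be adapted by factoring out the directions along which the dual function is constant. One then proves that the level sets are compact in the quotient, extracts convergent subsequences to show that the distance to the dual solution set tends to zero, and inserts this limit into a recursion for the reciprocal of the error.

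Our purpose is to replace this whole study of the dual solution set by one inequality, (10) below, which holds at every multiplier. The descent estimate and the reciprocal recursion are classical [3], [4], [7], and the eigenvalue bounds are those of [1]. We prove all three again. The factor of two in (10) is the device behind the inequality $s\Phi'(s)\le\Phi(2s)$ for Young functions [8]. The underlying principle, that differentiability of a convex function forces growth of its conjugate, is also classical [9]. Related dual error bounds, for objectives with Lipschitz gradients, were obtained by Necoara and Nedelcu [10].

We first set up the dual problem (Section II) and recall the algorithm (Section III). Two lemmas then lead to the theorem (Section IV), and a brief summary follows (Section V). The separate result of [1] on asynchronous implementations, which states no rate, is not treated here.

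## II. Problem Formulation

The network is a connected graph on $\{1,\dots,n\}$, $n\ge2$, without self-loops. Its edge set $\mathcal E$ consists of $m$ ordered pairs and contains $(j,i)$ whenever it contains $(i,j)$. Node $i$ has neighbor set $n_i$ and degree $m_i=|n_i|$. For $x=[x_1;\dots;x_n]\in\mathbb R^{np}$, put

$$
f(x):=\sum_{i=1}^n f_i(x_i),\qquad (Ax)_{ij}:=x_i-x_j\quad\text{for }(i,j)\in\mathcal E .
$$

Problem (1) amounts to maximizing $f(x)$ subject to $Ax=0$, and the solution is $x^*=[\tilde x^*;\dots;\tilde x^*]$. For $\lambda\in\mathbb R^{mp}$, the Lagrangian

$$
\mathcal L(x,\lambda):=f(x)+\lambda^TAx
$$

is strongly concave in $x$, so it has a unique maximizer $x(\lambda)$. Define

$$
h(\lambda):=\mathcal L(x(\lambda),\lambda),\qquad g(\lambda):=Ax(\lambda),\qquad \delta(\lambda):=h(\lambda)-f(x^*).
$$

Here $h$ is the dual function. The vector $g$ is its gradient, although we do not need this fact. Let $h^*:=\inf h$ be the optimal dual value, written $h(\lambda^*)$ in [1]. Since $h(\lambda)\ge\mathcal L(x^*,\lambda)=f(x^*)$ for every $\lambda$,

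$$
0\le h(\lambda)-h^*\le\delta(\lambda). \tag{2}
$$

It therefore suffices to bound $\delta$. Along a sequence $\lambda(t)$ we write $x(t)$, $g(t)$, and $\delta(t)$ for the values of these functions at $\lambda(t)$.

## III. Decentralized BFGS

Node $i$ stores the block $\lambda_i=(\lambda_{ij})_{j\in n_i}$. Let $P_i$ be the matrix that extracts from $\lambda$ the blocks $\lambda_j$ with $j\in n_i\cup\{i\}$. Let $D_i$ be the diagonal matrix that multiplies each such block $\lambda_j$ by $1/(m_j+1)$. The method has two parameters $\gamma,\Gamma>0$, and we set

$$
\Delta:=\Gamma+n/\gamma .
$$

Start from any $\lambda(0)$ and from symmetric matrices $B^i(0)\succeq\gamma I$. At time $t$, node $i$ proposes the direction $-(B^i(t)^{-1}+\Gamma D_i)P_ig(t)$ for its neighborhood, and the proposals are added. Block $j$ belongs to exactly $m_j+1$ neighborhoods, so $\sum_iP_i^TD_iP_i=I$. With stepsize $\epsilon(t)$, the iteration is thus

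$$
\lambda(t+1)=\lambda(t)-\epsilon(t)M(t)g(t),\qquad M(t):=\Gamma I+\sum_{i=1}^nP_i^TB^i(t)^{-1}P_i . \tag{3}
$$

Node $i$ then forms

$$
v=D_iP_i\big(\lambda(t+1)-\lambda(t)\big),\qquad r=P_i\big(g(t+1)-g(t)\big)-\gamma v .
$$

If $r^Tv>0$, it replaces $B=B^i(t)$ by

$$
B^i(t+1)=B-\frac{Bvv^TB}{v^TBv}+\frac{rr^T}{r^Tv}+\gamma I. \tag{4}
$$

Otherwise it keeps $B^i(t+1)=B^i(t)$.

**Remark 1.** The condition $B^i(0)\succeq\gamma I$ is implicit in the proof of [1, Lemma 1]. If no update is skipped, which is Assumption 2 of [1], any positive definite initial matrices will do. Indeed, the proof of Lemma 1 below then gives $B^i(1)\succeq\gamma I$, and the analysis can start at $t=1$.

## IV. Convergence Analysis

We use the same hypothesis on the objective as [1].

**Assumption 1.** Each $f_i$ is differentiable and $\mu$-strongly concave, where $\mu>0$.

The corresponding assumption in [1] reads "convex", but that paper's problem statement and appendix show that concavity is meant. Because $x(\lambda)$ maximizes the $\mu$-strongly concave function $\mathcal L(\cdot,\lambda)$,

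$$
\mathcal L(x(\lambda)+z,\lambda)\le h(\lambda)-\frac\mu2\|z\|^2\qquad\text{for all }z. \tag{5}
$$

We take stepsizes that satisfy, for some constant $\bar\epsilon$,

$$
0<\epsilon(t)\le\bar\epsilon<\frac{\mu}{n\Delta}. \tag{6}
$$

Since $\Gamma<\Delta$, this includes the whole range $0<\epsilon(t)<\Gamma\mu/(n\Delta^2)$ of [1]. The first lemma is the standard descent estimate.

**Lemma 1.** *Suppose that Assumption 1 and (6) hold, and let $c:=\Gamma(1-n\Delta\bar\epsilon/\mu)>0$. Then the iterates of (3)–(4) satisfy*

$$
\delta(t+1)\le\delta(t)-c\,\epsilon(t)\|g(t)\|^2 . \tag{7}
$$

*Proof.* If $B\succ0$ and $v\neq0$, then $B-Bvv^TB/(v^TBv)\succeq0$ by the Cauchy–Schwarz inequality. Each update (4) therefore produces a matrix $\succeq\gamma I$. Hence $B^i(t)\succeq\gamma I$ for all $t$, and (3) gives $\Gamma I\preceq M(t)\preceq\Delta I$.

Next, $\|Az\|^2\le\sum_{i,j=1}^n\|z_i-z_j\|^2=2n\|z\|^2-2\|\sum_iz_i\|^2\le2n\|z\|^2$. Together with (5), this gives, for all $\lambda$, $d$, and $z$,

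$$
\mathcal L(x(\lambda)+z,\lambda+d)\le h(\lambda)+d^Tg(\lambda)+\sqrt{2n}\,\|d\|\,\|z\|-\frac\mu2\|z\|^2 .
$$

Maximizing both sides over $z$ yields

$$
h(\lambda+d)\le h(\lambda)+d^Tg(\lambda)+\frac n\mu\|d\|^2. \tag{8}
$$

Take $d=-\epsilon Mg$, omitting the index $t$. Since $\|Mg\|^2\le\Delta\,g^TMg$, the function $h$ decreases by at least $\epsilon(1-n\Delta\epsilon/\mu)\,g^TMg\ge c\,\epsilon\|g\|^2$. ∎

The second lemma is the source of the little-$o$. It does not involve the algorithm.

**Lemma 2.** *Under Assumption 1, for every $\eta>0$ there is a $\rho>0$ such that*

$$
\|g(\lambda)\|\le\rho\quad\Longrightarrow\quad\delta(\lambda)\le\eta\,\|g(\lambda)\|. \tag{9}
$$

*Proof.* Write $x=x(\lambda)$ and $g=g(\lambda)$, and define $w\in\mathbb R^{np}$ by $w_i:=x_i-x_1$. Each $w_i$ is the sum of fewer than $n$ distinct blocks of $g$, taken along a path from $i$ to $1$. Thus $\|w_i\|^2\le n\|g\|^2$, and $\|w\|\le n\|g\|$.

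Now use $h(\lambda)=\mathcal L(x,\lambda)\ge\mathcal L(x^*+2w,\lambda)$. Because $A(x^*+2w)=2Ax$, the multiplier cancels in

$$
h(\lambda)\le2\mathcal L(x,\lambda)-\mathcal L(x^*+2w,\lambda)=2f(x)-f(x^*+2w).
$$

All blocks of $x-x^*-w$ are equal, and $\sum_i\nabla f_i(\tilde x^*)=0$ by (1). Concavity therefore gives

$$
f(x)\le f(x^*)+\nabla f(x^*)^T(x-x^*)=f(x^*)+\nabla f(x^*)^Tw .
$$

Combining the last two displays, we obtain

$$
\boxed{\ \delta(\lambda)\le f(x^*)+\nabla f(x^*)^T(2w)-f(x^*+2w).\ } \tag{10}
$$

The right side depends on $\lambda$ only through $w$. It is $o(\|w\|)$ as $w\to0$, because $f$ is differentiable at $x^*$. Since $\|w\|\le n\|g\|$, (9) follows. ∎

The two lemmas give the rate in terms of the accumulated stepsize $S(t):=\sum_{s=0}^{t-1}\epsilon(s)$.

**Theorem 1.** *Suppose that Assumption 1 and (6) hold and that $S(t)\to\infty$. Then the D-BFGS iterates (3)–(4) satisfy*

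$$
0\le h(\lambda(t))-h^*\le\delta(t)=o\big(1/S(t)\big). \tag{11}
$$

*In particular, let $0<\epsilon(t)<\Gamma\mu/(n\Delta^2)$. If the stepsizes are constant, or bounded away from zero, or merely satisfy $\liminf_t S(t)/t>0$, then*

$$
h(\lambda(t))-h^*=o(1/t).
$$

*Proof.* By (2) and (7), $\delta(t)$ is nonnegative and nonincreasing. We may assume that it never vanishes, since otherwise it stays at zero. Fix $\eta>0$ and take $\rho$ from Lemma 2.

Summing (7) gives $c\sum_t\epsilon(t)\|g(t)\|^2\le\delta(0)$. As $S(t)\to\infty$, there is a time $T$ with $\|g(T)\|\le\rho$. For all $t\ge T$ we then have

$$
\delta(t)\le\eta\,\|g(t)\| .
$$

Indeed, this is (9) if $\|g(t)\|\le\rho$, and otherwise it follows from $\delta(t)\le\delta(T)\le\eta\rho$. Hence, by (7),

$$
\frac1{\delta(t+1)}-\frac1{\delta(t)}\ge\frac{\delta(t)-\delta(t+1)}{\delta(t)^2}\ge\frac{c\,\epsilon(t)}{\eta^2}\qquad(t\ge T).
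$$

Summing gives $1/\delta(t)\ge c\,(S(t)-S(T))/\eta^2$, so $\limsup_tS(t)\delta(t)\le\eta^2/c$. Since $\eta$ was arbitrary, (11) follows. ∎

The statement in [1] displays only the upper bound on $\epsilon(t)$, and the experiments there use constant stepsizes. Some restriction from below has to be understood: Appendix A shows that with summable stepsizes the error need not even tend to zero.

The primal guarantees of [1, Corollary 1] follow by the argument used there, which comes from [11].

**Corollary 1.** *Under the hypotheses of Theorem 1, $\|x(t)-x^*\|=o(S(t)^{-1/2})$ and $f(x(t))\to f(x^*)$. If $\liminf_tS(t)/t>0$, then $\|x(t)-x^*\|=o(1/\sqrt t)$.*

*Proof.* Taking $z=x^*-x(t)$ in (5) gives $\frac\mu2\|x(t)-x^*\|^2\le\delta(t)$. Apply (11) and the continuity of $f$. ∎

**Remark 2.** If $\nabla f$ is also $L$-Lipschitz, the right side of (10) is at most $2L\|w\|^2\le2Ln^2\|g\|^2$. Then (7) gives

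$$
\delta(t+1)\le\Big(1-\frac{c\,\epsilon(t)}{2Ln^2}\Big)\delta(t).
$$

For constant stepsizes this is a linear rate, analogous to the one proved in [10] for the dual gradient method.

## V. Conclusions

The $o(1/t)$ rate of dual D-BFGS follows from two estimates on the Lagrangian. Strong concavity makes each step reduce the dual error by a multiple of $\|g\|^2$. Differentiability at the primal solution makes that error $o(\|g\|)$. The multiplier cancels in the second estimate, so the proof never has to locate the dual iterates or the dual solutions.

## Appendix A. Summable Stepsizes

Take two adjacent nodes, $p=1$, and $f_1(y)=f_2(y)=-y^2/2$, so that $\mu=1$. Put $b=[1;-1]$ and $u=b^T\lambda=\lambda_{12}-\lambda_{21}$. Then

$$
x(\lambda)=ub,\qquad g(\lambda)=2ub,\qquad h(\lambda)=u^2,\qquad h^*=0 .
$$

By (3), $u(t+1)=(1-a(t))\,u(t)$, where $a(t):=2\epsilon(t)\,b^TM(t)b$ lies in $(0,4\Delta\epsilon(t)]$.

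The stepsizes $\epsilon(t)=2^{-t}\Gamma/(16\Delta^2)$ are below $\Gamma\mu/(n\Delta^2)$ and give $\sum_ta(t)\le\Gamma/(2\Delta)<1/2$. Therefore

$$
\prod_{s<t}(1-a(s))\ge1-\sum_{s<t}a(s)\ge\frac12 .
$$

If $u(0)\ne0$, then $h(\lambda(t))-h^*\ge u(0)^2/4>0$ for every $t$.
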